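# A randomized conjugate cutting plane algorithm for convex quadratic programming with an unknown active set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conjugate direction method minimizes a convex quadratic function over a known $r$-dimensional face with about $r$ gradient evaluations. In this paper the worst-case cost of not knowing the face is determined up to logarithmic factors. Given any $N$ compact convex sets of dimension at most $r$ in $R^n$, a randomized algorithm finds a point in their convex hull that is at least as good as every point of their union, using an expected $O((r+1)\log(2N)\log^5 n)$ gradient evaluations. The answer is exact and certified, none of the sets has to contain a global minimizer, and the bound does not depend on the Hessian. On certain polytopes $\Omega(r\log N/\log n)$ evaluations are shown to be necessary. The algorithm rests on a second result: for any probability measure, an expected $O(\log(2/p)\log^4 n)$ evaluations give a point that is beaten only on a set of measure less than $p$. For relative accuracy $\epsilon$, the product $r\log N$ can therefore be replaced by the sum $r\log(1/\epsilon)+\log N$. Deterministic algorithms cannot attain these bounds. Exact real arithmetic is assumed and only gradient evaluations are counted.

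*Keywords:* Quadratic programming; Cutting plane algorithms; Conjugate directions; Oracle complexity

## 1. Introduction

The conjugate direction method of Hestenes and Stiefel [10] minimizes a strictly convex quadratic function of $r$ variables in $r$ steps, however ill-conditioned the function is. Zoutendijk [19] carried the idea over to inequality constraints by adding conjugacy conditions to a linear programming (LP) problem. In the sequential cutting plane (SCP) algorithm of Still and Westerlund [18], an LP problem selects the active constraints and cuts of the form $(d^i)^THd=0$ handle the remaining degrees of freedom. Their experiments count gradient evaluations and show that these cuts have a large effect, but their convergence proof does not use them.

This raises a basic question. If the solution has $r$ degrees of freedom, but the active set is only known to be one of $N$ possibilities, how many gradient evaluations are needed? Trying every possibility costs about $(r+1)N$ evaluations, and reading the whole Hessian costs $n+1$.

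Several related bounds are known. Without structure, nearly $n$ evaluations are necessary even for randomized algorithms [5]. An ordinary cutting plane is only guaranteed to remove a fraction $1/(n+1)$ of a general measure [3]. Recent methods for quadratics over $\ell_p$ balls [11,15] need a number of evaluations that is polynomial in the inverse accuracy. Sketching methods for structured least squares [16] need access to a factor of the Hessian. Closest in spirit is [12], where equilibria of a matrix game with support size $k$ are found from $nk^5\,\mathrm{polylog}\,n$ entries of the matrix.

In this paper it is shown that, for convex quadratic objectives, the answer is $(r+1)\log N$ up to powers of $\log n$. The candidate sets may be arbitrary compact convex sets and need not contain the solution. As in statistical aggregation [1], the point returned may be a convex combination of candidates.

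One application is to lower bounds in branch and bound, which also motivated [18]. Let the candidates be the $k\times k$ permutation matrices, so that $n=k^2$. An expected $O(k\log^5k)$ evaluations then give a certified lower bound on the integer optimum that is at least as strong as the continuous relaxation.

Several techniques are borrowed. The sampling scheme follows Clarkson [6] and Cohen et al. [7], and the rescaling in Section 2.2 is related to that of Ruiz [17]. The potential in Lemma 3 comes from robust mean estimation [8,9]. The lower bounds use Gaussian conditioning as in [5], integration by parts as in [14], a resisting oracle [13] and the exchange argument of [2].

### 1.1. Overview

The problems considered have the form

$$\min\ f(x)=c^Tx+\tfrac12x^THx,\qquad \text{s.t. } x\in X, \tag{QP}$$

where $X\subseteq R^n$, $n\ge2$, is a known closed convex set. The vector $c$ and the positive semidefinite matrix $H$ are unknown. The gradient may be evaluated at any point of $R^n$. All other work is free, and it may involve every candidate set. The algorithm is not the SCP algorithm, and its subproblems are not restricted to LP problems.

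The upper bounds are Theorem 4, Corollary 5 and Theorem 7. The lower bounds are Theorems 11 and 12.

Write $\langle a,b\rangle=a^THb$ and $\|a\|^2=a^THa$. The Euclidean and Frobenius norms are denoted $|\cdot|$, and $C$ denotes a sufficiently large absolute constant. For the upper bounds, $n$ may be assumed large by adding dummy variables. *With high probability* means with probability $1-O(n^{-10})$.

## 2. Algorithm

The algorithm keeps a lower model of $f$ and an incumbent point, and improves them until the candidates have been cut off. It uses the parameters

$$M=n^3,\qquad B=n^{20},\qquad \Gamma_0=B^{28},\qquad \Gamma_1=M\Gamma_0,\qquad \Gamma=2n\Gamma_1^2 .$$

Only their logarithms enter the number of evaluations. All coefficients $\gamma$ in this section are fresh independent standard normal variables.

### 2.1. Conjugate cuts

The gradient at the origin gives $c$. After that, to *evaluate* $z$ means to compute $Hz=\nabla f(z)-c$. Let $Z$ be the span of the evaluated vectors, and let $d^1,\dots,d^k$ be a maximal system of conjugate directions in $Z$ with $\|d^i\|=1$. Define

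$$\|v\|_Z^2=\sum_i\big((d^i)^THv\big)^2,\qquad m(v)=c^Tv+\tfrac12\|v\|_Z^2 .$$

The model $m$ thus contains the squared left-hand sides of the conjugacy cuts in [18].

Note that $\|v\|_Z$ is the length of the projection of $v$ on $Z$ in the inner product space $R^n/\ker H$. It increases with $Z$, and $|\langle v,z\rangle|\le\|v\|_Z\|z\|$ for $z\in Z$. For every $x\in Z$,

$$m(v)=f(x)+\nabla f(x)^T(v-x)+\tfrac12\|v-x\|_Z^2, \tag{1}$$

$$0\le f(v)-m(v)\le\tfrac12\|v-x\|^2 . \tag{2}$$

The *incumbent* $\bar x$ is the best evaluated point in $X$, and $u=f(\bar x)$. If there is no such point, $u=\infty$. A point is *live* if it belongs to

$$\mathcal L=\{v: m(v)<u\}.$$

The set $\mathcal L$ is known, never grows, and contains every point that is better than $\bar x$. This holds for every outcome of the random choices.

### 2.2. Scaling subiterations

The input is a list of at most $M$ vectors $a_i$. The aim is to make $\ell_i=\|a_i\|_Z$ comparable to $\|a_i\|$. First a standard normal vector is evaluated and the indices with $\ell_i=0$ are dropped. Almost surely, these are exactly the indices with $\|a_i\|=0$.

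A *round* on an index set $S$ evaluates, in turn,

$$z=\sum_{j\in S}\gamma_j\frac{a_j}{\ell_j},\qquad z'=\sum_{i\in S}\gamma_i'\frac{a_i}{b_i},\qquad\text{where } b_i=\sqrt{\ell_i\,|\langle a_i,z\rangle|}.$$

Here $\ell_i$ is the value before the round. If $\ell_i'$ is the value after it, then $i\in S$ is *accepted* when $b_i\le B^{13}\ell_i'$.

Let $J=\lceil\log_2M\rceil$ and $K=2(J+1)$. A *sweep* works on the set $U$ of indices not accepted in earlier sweeps. It has stages $D=2^J,2^{J-1},\dots,1$. Each stage consists of $\lceil CK\log n\rceil$ rounds, in which $S$ contains each element of $U$ independently with probability $1/(4KD)$. In total $J+1$ sweeps are performed, which takes $O(\log^4n)$ evaluations.

### 2.3. Line step

The input is an evaluated point $x^0\in X$ and a nonempty compact set $A\subseteq X$. Let

$$t=\max_{v\in A}\nabla f(x^0)^T(x^0-v),\qquad \delta=\frac{t}{4\Gamma},$$

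and let $v^*$ attain the maximum. The point $x^0+(v^*-x^0)/(2\Gamma)$ is evaluated.

### 2.4. Cutting subiterations

The input is a set $A\subseteq X$ of at most $M$ points. Let $q$ be the least even integer with $q\ge\log_2n$. In each round, let $S$ be the set of live points in $A$, let $\bar v$ be their mean, and let

$$\Sigma=\sum_{v\in S}(v-\bar v)\otimes(v-\bar v)$$

be their scatter operator on $R^n/\ker H$. Here $(a\otimes a)z=\langle a,z\rangle a$, so applying $\Sigma$ costs one evaluation. A round has two steps.

1. Form and evaluate $\lceil C\log n\rceil$ independent vectors $z=\Sigma^{q/2-1}\sum_{v\in S}\gamma_v(v-\bar v)$. Put
$$P=\frac{\sum_z z\otimes z}{\sum_z\|z\|^2},\qquad \theta=\operatorname{tr}(P\Sigma),\qquad\beta=\frac{\theta}{64}.$$
2. Let $x(w)=\sum_{v\in S}w_vv$. Take $\lceil C\log n\rceil$ projected gradient steps, with step size $1/(9\theta)$, for
$$\Phi(w)=f(x(w))+\tfrac12\beta|w|^2$$
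on the unit simplex. Evaluate $x(w)$ at every iterate, including the last.

A round is ended early if $S$ is empty or all $\|z\|$ vanish. After $\lceil C\log^2n\rceil$ rounds, the mean of the remaining live points, if any, is evaluated. This takes $O(\log^4n)$ evaluations.

### 2.5. Main iterations

The input is a Borel probability measure $\mu$ on $X$ and a number $p\in(0,1]$.

> **Algorithm 1.** While $\mu(\mathcal L)\ge p$:
> 1. Draw $x^0,v_1,\dots,v_M$ independently from $\mu$ conditioned on $\mathcal L$. Evaluate $x^0$.
> 2. Do scaling subiterations on the vectors $v_i-x^0$ (Section 2.2).
> 3. Let $A$ be the set of live points $v_i$. If it is nonempty, do the line step (Section 2.3) and then cutting subiterations (Section 2.4).

### 2.6. Exact solution over a family of sets

Let $\mathcal F$ be a family of $N$ nonempty compact convex subsets of $X$, each of dimension at most $r$. A set is called live if it contains a live point.

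#### 2.6.1. Scaling of subspaces

A finite list of vectors, of any length, is *certified* as follows. Vectors with $\|a\|=0$ are dropped as in Section 2.2. Then $M$ vectors $a_i$ are drawn independently and uniformly from the list, and scaling subiterations are done on them. Every $a$ satisfying

$$aa^T\preceq\|a\|_Z^2\,\Omega,\qquad\text{where }\ \Omega=\sum_ia_ia_i^T/\|a_i\|_Z^2, \tag{3}$$

is removed from the list. The sampling is repeated until the list is empty.

The subspaces $\operatorname{span}(F-F')$, for $F,F'\in\mathcal F$, have dimension at most $d=\min\{n,2r+1\}$. In one *pass*, a basis orthogonal for the current form $\|\cdot\|_Z^2$ is chosen in each subspace, and the list of all these basis vectors is certified.

#### 2.6.2. The exact algorithm

> **Algorithm 2.** Do $3d+1$ passes (Section 2.6.1). Then, while the family $\mathcal G$ of live sets is nonempty:
> 1. Draw $F_0\in\mathcal G$ uniformly. Evaluate at most $r+1$ vectors whose span contains $F_0$, and then a minimizer $x^0$ of $f$ on $F_0$.
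> 2. Let $\mathcal G'$ be the family of sets that are still live, and stop if it is empty. For $F\in\mathcal G'$ fix $L_F=\{v\in F:m(v)\le f(x^0)\}$. Do the line step with $A=\bigcup L_F$.
> 3. Let $\mu$ be the average, over ordered pairs in $\mathcal G'$, of the uniform measures on $\frac12(L_F+L_{F'})$. Run Algorithm 1 with $p=\epsilon_0^{2r}/64$, where $\epsilon_0=1/(32\Gamma^3)$.
> 4. Call $(F,F')$ *deep* if $m<u-\delta/(4\Gamma)$ somewhere on $\frac12(L_F+L_{F'})$, with $\delta$ from step 2. If a live set remains, choose a live $F'$ with the fewest deep pairs $(F,F')$ and evaluate one of its live points.

The span $Z$ and the incumbent are kept throughout. As a safeguard, the algorithm is interrupted if it reaches $n$ evaluations. It then evaluates the unit vectors, so that $m=f$, and finishes by evaluating the best point of $\bigcup\mathcal F$.

## 3. Convergence

The three components of Algorithm 1 are analyzed in Lemmas 1–3 and combined in Theorem 4. Exact termination of Algorithm 2 is shown in Theorem 7.

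The $\epsilon$-net theorem [4] is needed. For a class of sets of Vapnik–Chervonenkis dimension $h$, it states that $O(h+\log(1/\beta))$ independent samples meet every set of measure greater than $1/8$ with probability at least $1-\beta$. For a fixed Borel set $E$, the sets $E\cap\{Q<0\}$, with $Q$ a polynomial of degree at most two, have $h=O(n^2)$. This gives the following fact.

**(S)** With high probability, every such set that contains none of $M$ independent sample points has measure at most $1/8$.

The first lemma removes all dependence on the conditioning of $H$.

**Lemma 1.** *With high probability, the scaling subiterations end with $\|a_i\|^2\le\Gamma_0\|a_i\|_Z^2$ for every $i$.*

**Proof.** Let $R_i=\|a_i\|$. Given the past, every coefficient $\gamma$ and every product $\langle a_j,z\rangle$ or $\langle a_j,z'\rangle$ is a centered normal variable. With high probability, each of these $O(M\log^4n)$ variables has absolute value within a factor $B$ of its standard deviation. The estimates below are made on this event.

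For $i\in S$, the standard deviation of $\langle a_i,z\rangle$ is at least $R_i^2/\ell_i$. Hence $b_i^2\ge R_i^2/B$ and $\|z'\|\le MB^{3/2}\le B^2$. In particular, an accepted index satisfies $R_i\le B^{14}\ell_i'$. It remains to show that every index is accepted.

For $i,j\in U$, possibly equal, draw an arc $j\to i$ if

$$|\langle a_i,a_j\rangle|/R_i>B^8\ell_j .$$

Arcs can only disappear as $Z$ grows. Call $i\in S$ *isolated* if no arc enters it from $S\setminus\{i\}$. For such an index,

$$b_i^2\le B\ell_i\big(R_i^2/\ell_i+MB^8R_i\big)\le B^{10}R_i^2 .$$

Consequently, for every $j\in U$,

$$\ell_j'\ge\frac{|\langle a_j,z'\rangle|}{\|z'\|}\ge\frac{|\langle a_i,a_j\rangle|}{B^3b_i}\ge\frac{|\langle a_i,a_j\rangle|}{B^8R_i}.$$

Thus all arcs into $i$ disappear. Taking $j=i$ shows that $i$ is accepted.

Consider one sweep. A set $G\subseteq U$, initially $U$, is maintained such that at the start of stage $D$ every $j\in U$ has at most $D$ arcs into $G$. At that moment, delete from $G$ the indices with more than $KD$ incoming arcs. There are at most $|U|/K$ of them.

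Let $I\subseteq G$ have $\lceil D/2\rceil$ elements. For $i\in I$, the probability that $S\cap I=\{i\}$ and $i$ is isolated is at least

$$\frac1{4KD}\Big(1-\frac{2KD}{4KD}\Big)=\frac1{8KD}.$$

These events are disjoint, so a round isolates an element of $I$ with probability at least $1/(16K)$. Given any $M$ sets $I$ fixed at the start of the stage, the stage therefore isolates an element of each, except with probability $n^{-11}$.

For $D\ge2$ and each $j$, take $I$ to be the $D/2$ indices of $G$ with the largest values of $|\langle a_i,a_j\rangle|/R_i$. If $G$ is smaller than this, there is nothing to prove. Once an element of $I$ has been isolated, $j$ has no arc into $G\setminus I$, so the invariant holds for the next stage. For $D=1$, take all singletons of $G$, so that all of $G$ is accepted.

At most $(J+1)|U|/K=|U|/2$ indices were deleted. Each sweep thus halves $U$, and no index remains after $J+1$ sweeps. □

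The next lemma shows that the line step gives a decrease comparable to the size of $A$.

**Lemma 2.** *Assume that $A$ contains a live point, and that $m(v)\le f(x^0)$ and $\|v-x^0\|^2\le\Gamma\|v-x^0\|_Z^2$ on $A$. Then $t>0$ and $\|v-x^0\|^2\le2\Gamma t$ on $A$. After the line step, $u\le f(x^0)-\delta$.*

**Proof.** By (1), every $v\in A$ satisfies

$$\tfrac12\|v-x^0\|_Z^2\le\nabla f(x^0)^T(x^0-v)\le t,$$

and the first inequality is strict at a live point. This gives the first two claims. The new point has value at most $f(x^0)-t/(2\Gamma)+\Gamma t/(2\Gamma)^2=f(x^0)-\delta$. □

The cutting subiterations then make the model accurate at the remaining live points.

**Lemma 3.** *Assume that $\delta>0$ and $\|v-v'\|^2\le32\Gamma^2\delta$ for $v,v'\in A$. With high probability, the cutting subiterations end with $f(v)-m(v)\le\delta$ at every live point of $A$.*

**Proof.** Consider a round with $\Sigma\ne0$, and let $\lambda$ be the largest eigenvalue of $\Sigma$. By Hölder's inequality,

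$$\operatorname{tr}\Sigma^{q-1}\le n^{1/q}(\operatorname{tr}\Sigma^q)^{1-1/q}\le\frac2\lambda\operatorname{tr}\Sigma^q. \tag{4}$$

Each $z$ is normal with covariance $\Sigma^{q-1}$. Let $a$ range over the differences of points in $S$ and over an orthonormal basis. By the chi-square tail bound, except with probability $n^{-11}$, each average of $\langle a,z\rangle^2$ is within a factor two of $\langle a,\Sigma^{q-1}a\rangle$.

The scatter operator $\Sigma'$ of any subset of $S$ is a nonnegative combination of the operators $a\otimes a$ for these differences. Therefore

$$\operatorname{tr}(\Sigma'\Sigma^{q-1})\le4\operatorname{tr}(P\Sigma')\operatorname{tr}\Sigma^{q-1}. \tag{5}$$

Taking $\Sigma'=\Sigma$, and using (4) and $\operatorname{tr}P=1$, gives $\lambda/8\le\theta\le\lambda$.

On directions whose components sum to zero, the Hessian of $\Phi$ has eigenvalues in $[\beta,\lambda+\beta]\subseteq[\theta/64,9\theta]$. The projected gradient map thus contracts by the factor $1-1/576$. For the last two iterates $w^-$ and $w$, the optimality condition of the projection gives

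$$\nabla\Phi(w)^T(e_v-w)\ge-9\sqrt2\,\theta|w-w^-|\ge-\beta/M,\qquad v\in S.$$

With $x=x(w)$, this implies $\nabla f(x)^T(v-x)\ge-\beta(w_v+1/M)$. A point that stays live has $m(v)<f(x)$, so by (1)

$$\|v-x\|_Z^2\le2\beta(w_v+1/M).$$

Let $\Sigma'$ be the scatter operator of these points. Scatter about the mean is dominated by scatter about any other point, and $\langle a,Pa\rangle\le\|a\|_Z^2$. Hence $\Sigma'\preceq\Sigma$ and $\operatorname{tr}(P\Sigma')\le4\beta\le\lambda/16$.

If $e$ is a unit eigenvector of $\Sigma'$ with eigenvalue $\alpha$, Jensen's inequality gives $\langle e,\Sigma^{q-1}e\rangle\ge\langle e,\Sigma e\rangle^{q-1}\ge\alpha^{q-1}$. Together with (5) and (4), this yields

$$\operatorname{tr}(\Sigma')^q\le\operatorname{tr}(\Sigma'\Sigma^{q-1})\le\frac\lambda4\operatorname{tr}\Sigma^{q-1}\le\tfrac12\operatorname{tr}\Sigma^q .$$

Initially $\operatorname{tr}\Sigma^q\le(32M\Gamma^2\delta)^q$, so $\lambda\le\delta$ after $O(\log^2n)$ rounds. Every live point of $A$ then satisfies $\|v-\bar v\|^2\le\delta$, and (2) completes the proof. □

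It can now be shown that a polylogarithmic number of evaluations cuts off a constant fraction of any measure.

**Theorem 4.** *Let $f$ be a convex quadratic function, $\mu$ a Borel probability measure on $X$, and $p\in(0,1]$. Started from any $Z$ and incumbent, Algorithm 1 stops after an expected $O(\log(2/p)\log^4n)$ evaluations. It returns $\bar x\in X$ with*

$$\mu\{v:f(v)<f(\bar x)\}\le\mu(\mathcal L)<p.$$

**Proof.** Let $\nu$ be the conditioned measure in an iteration. By Lemmas 1–3, with high probability every $v_i$ that is live at the end of the iteration satisfies

$$f(v_i)\le m(v_i)+\delta<u+\delta\le f(x^0).$$

The new live set therefore contains no $v_i$ from $E=\{f\ge f(x^0)\}$. The set $E$ is independent of $v_1,\dots,v_M$, so (S) gives $\nu(\mathcal L\cap E)\le1/8$.

With probability at least $1/2$, the point $x^0$ satisfies $\nu\{f<f(x^0)\}\le1/2$. Whatever the past, an iteration thus multiplies $\mu(\mathcal L)$ by at most $5/8$ with probability at least $1/3$, and it never increases $\mu(\mathcal L)$. The expected number of iterations is $O(\log(2/p))$, and each costs $O(\log^4n)$ evaluations. □

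For approximate solutions, the costs of the dimension and of the number of sets are added.

**Corollary 5.** *Let $\mathcal F$ be as in Section 2.6 and let $\epsilon\in(0,1)$. An expected $O((r\log(1/\epsilon)+\log(2N))\log^4n)$ evaluations give $\bar x\in X$ with*

$$f(\bar x)\le\min_Ff+\epsilon\big(\max_Ff-\min_Ff\big)\qquad\text{for all }F\in\mathcal F.$$

*In particular, an expected $O(\log(2N)\log^4n)$ evaluations give a point at least as good as each of $N$ given points of $X$.*

**Proof.** Let $\mu$ be the average of the uniform measures on the sets, and let $p=\epsilon^r/N$. Contract $F$ by the factor $\epsilon$ towards a minimizer of $f$ on $F$. The resulting set has measure at least $p$, so it contains a point $v$ that is not live. Then $u\le m(v)\le f(v)$, and convexity gives the bound. □

For exact termination, Lemma 1 must be extended to subspaces.

**Lemma 6.** *Assume $\log N\le n$. With probability $1-O(n^{-8})$, the initial passes of Algorithm 2 take $O((r+1)\log(2N)\log^5n)$ evaluations and give $\|v\|^2\le\Gamma\|v\|_Z^2$ on every subspace $\operatorname{span}(F-F')$.*

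**Proof.** By Lemma 1, a vector satisfying (3) has

$$\|a\|^2\le\|a\|_Z^2\operatorname{tr}(H\Omega)\le\Gamma_1\|a\|_Z^2.$$

All sampled vectors satisfy (3). On a finite list, failure of (3) is equivalent to the quadratic inequality $a^T(\Omega+\iota I)^{-1}a>\|a\|_Z^2$ for sufficiently small $\iota>0$. By (S), each sample therefore leaves at most $1/8$ of the list. A pass needs $O(\log(2dN^2))$ samples, which gives the stated cost and probability.

Suppose that at the start of a pass one of the subspaces, $V$, contains $v$ with $\|v\|^2>\Gamma\|v\|_Z^2$. Write $v=\sum v_k$ along the chosen basis. Since $\|v\|^2\le n\sum\|v_k\|^2$ and $\|v\|_Z^2=\sum\|v_k\|_Z^2$, some basis vector $a$ satisfies $\|a\|^2>2\Gamma_1^2\|a\|_Z^2$.

Consider the positive definite form

$$\|\cdot\|_Z^2+\|\cdot\|^2/(2\Gamma_1^2)$$

on $V/(V\cap\ker H)$. It never decreases, and during the pass its value at $a$ grows by a factor of at least $\Gamma_1$. Its determinant relative to $\|\cdot\|^2$ therefore grows by at least the same factor. This determinant always lies between $(2\Gamma_1^2)^{-d}$ and $2^d$, so there are at most $3d$ such passes. □

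The exact result can now be proved.

**Theorem 7.** *Let $f$ be a convex quadratic function and let $\mathcal F$ consist of $N$ nonempty compact convex subsets of $X$ of dimension at most $r$. Algorithm 2 stops after an expected $O((r+1)\log(2N)\log^5n)$ evaluations. It returns $\bar x\in X$ and a model $m$ with*

$$f(\bar x)\le m(v)\le f(v)\qquad\text{for all }v\in\textstyle\bigcup\mathcal F.$$

*If some set contains a solution of (QP), then $\bar x$ solves (QP) exactly.*

**Proof.** The inequalities hold whenever the algorithm stops. The safeguard limits the cost to $O(n)$ and increases it by at most a constant factor. It may therefore be assumed that $\log N\le n$ and that the conclusion of Lemma 6 holds.

Consider one iteration. Lemma 2 applies in step 2 because $x^0\in F_0$. By (1), Lemma 2 and convexity, at all later times

$$f(x^0)-t\le m\le f\le f(x^0)+\Gamma t\qquad\text{on }\operatorname{conv}A .$$

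Thus $m$ varies by at most $2\Gamma t$ there. Note that $2\Gamma t\,\epsilon_0=\delta/(4\Gamma)$.

Let $(F,F')$ be deep. Contract $\frac12(L_F+L_{F'})$ by the factor $\epsilon_0$ towards a point where $m<u-\delta/(4\Gamma)$. By convexity the resulting set consists of live points, and its relative volume is at least $\epsilon_0^{2r}$. Since $\mu(\mathcal L)<p$, at most $|\mathcal G|^2/64$ pairs are deep.

If $(F,F')$ is not deep, any live points $v\in F$ and $v'\in F'$ lie in $L_F$ and $L_{F'}$ and satisfy

$$\tfrac18\|v-v'\|_Z^2=\frac{m(v)+m(v')}2-m\Big(\frac{v+v'}2\Big)<\frac\delta{4\Gamma}.$$

By Lemma 6, $\|v-v'\|^2\le2\delta$. Once $v'$ has been evaluated, (2) shows that any $v\in F$ that is still live has $f(v)<u+\delta\le f(x^0)$.

With probability at least $1/2$, at most half of the sets in $\mathcal G$ contain a point better than $x^0$. If more than $|\mathcal G|/2$ sets are live in step 4, the chosen $F'$ has at most $|\mathcal G|/32$ deep pairs. In either case, with probability at least $1/2$, at most $\frac{17}{32}|\mathcal G|$ sets remain live.

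The expected number of iterations is therefore $O(\log(2N))$. By Theorem 4, each has conditional expected cost $O((r+1)\log^5n)$. □

Note that $X$ may be taken to be the convex hull of the sets in $\mathcal F$.

## 4. Lower bounds

In this section it is shown that the product in Theorem 7 cannot be replaced by a sum, and that randomization is necessary. The notation is independent of that in Sections 2 and 3.

### 4.1. The test problems

The optimal face will be described by a word of $T$ letters. Each letter after the first is hidden in low-order digits of the solution of an $r$-dimensional problem, and the previous letter tells where that problem is stored.

Let $r\ge11$ and $T\ge2$. For a small absolute constant $c_0$, put

$$r'=\lfloor(r-9)/2\rfloor,\qquad\zeta=c_0/T^2,\qquad l=\lceil rT/\zeta^2\rceil,\qquad q=20Tl.$$

The variables are $y\in R^r$, $v_{t,a}\in R^r$ and $\xi_{t,a}\in R$, for $1\le t\le T$ and $1\le a\le q$. Thus $n=O(r^2T^7)$. The polytope $X$ is given by

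$$\sum_a\xi_{t,a}=1,\qquad\sum_av_{t,a}=y,\qquad|v_{t,a}|_\infty\le2\xi_{t,a}.$$

For a word $w\in\{1,\dots,q\}^T$, let $d_t=\sum_{s\le t}(1-\xi_{s,w_s})$. The condition $d_T=0$ defines a face that is a copy of $[-2,2]^r$. These $N=q^T\le n^T$ faces form the family $\mathcal F$.

Write $v_t=(v_{t,a})_a\in R^{qr}$. A *standard* matrix is a standard normal element of the space of symmetric $qr\times qr$ matrices with the Frobenius norm. Fix $R$ such that its norm exceeds $R/2$ with probability at most $1/(20T)$.

Positive numbers $\beta,\epsilon_1,\eta_1,\lambda_1,\epsilon_2,\dots,\lambda_{T-1},\tau$ are now chosen in this order, each sufficiently small in terms of everything before it. They are known to the algorithm. The word $w$ is uniformly random.

Convex quadratic functions $f_t$ and affine functions $\rho_t$, with uniformly bounded coefficients, are constructed so that the following holds for a deterministic $\gamma_t>0$ independent of $\tau$.

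**(A)** There is a quadratic $Q_t(y)$ with Hessian $B_t$ and minimizer $y^t$, where $|B_t-I|+|y^t-e_1|\le t\beta$. On $X$, one has $f_t=Q_t(y)$ if $d_t=0$, and $f_t\ge Q_t(y)+\gamma_td_t$ if $|y-y^t|\le\gamma_t$.

**(B)** The function $f_t-\gamma_t\rho_t^2$ is convex. On $X\cap\{d_t=0\}$, one has $\rho_t=y_1-y_1^t+o_t$ for a constant $o_t=O(\tau)$.

Start with $f_1=\frac12|y-e_1|^2+d_1$ and $\rho_1=y_1-1$.

To pass from $t$ to $t+1$, drop the index of $\epsilon,\eta,\lambda$. Draw a new standard matrix $W$ conditioned on $|W|\le R$, and define the convex function

$$g=\epsilon\big(\tfrac12v_t^T(W+RI)v_t-Ry_1\big).$$

Let $U$ embed $R^r$ as block $w_t$ of $R^{qr}$. On $X\cap\{d_t=0\}$ one has $v_t=Uy$. There $f_t+g$ is a quadratic $Q'(y)$ with Hessian and minimizer

$$B'=B_t+\epsilon(U^TWU+RI),\qquad y'=(B')^{-1}(B_ty^t+\epsilon Re_1).$$

Define

$$\psi(W)=-\frac{y_1'-y_1^t+o_t}{\epsilon}=e_1^T(B')^{-1}\big((U^TWU+RI)y^t-Re_1\big)-\frac{o_t}\epsilon .$$

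Let $\nu$ be an independent variable with a smooth density supported in $[-1,1]$, and set

$$\vartheta=\psi(W)+\eta w_{t+1}+\tau\nu,\qquad\sigma=\frac{\rho_t/\epsilon+\vartheta}\eta,\qquad\alpha=\sum_aa\,\xi_{t+1,a},$$

$$s=\sigma^2-2\sigma\alpha+\tfrac12\alpha^2+\tfrac12\sum_aa^2\xi_{t+1,a},$$

$$f_{t+1}=f_t+g+\lambda s,\qquad\rho_{t+1}=\epsilon\eta(\sigma-\alpha).$$

**Lemma 8.** *Properties (A) and (B) hold for every $t\le T$. The function $f_T$ has a unique minimizer on $X$, and it lies on the face $d_T=0$.*

**Proof.** The case $t=1$ holds with $\gamma_1=1/2$. For the induction step, write $b=w_{t+1}$. On $X\cap\{d_t=0\}$, the function $\sigma$ equals

$$\sigma^0(y)=b+\frac{y_1-y_1'+\epsilon\tau\nu}{\epsilon\eta}.$$

Hence $Q_{t+1}=Q'+\lambda(\sigma^0-b)^2$ and $y^{t+1}=y'+O(\tau)$. This gives the formula for $\rho_{t+1}$ and, for small parameters, the bound on $B_{t+1}$ and $y^{t+1}$.

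Up to an affine function, $\gamma_t\rho_t^2$ equals $\gamma_t\epsilon^2\eta^2\sigma^2$. For $\lambda<\gamma_t\epsilon^2\eta^2$, its sum with $\lambda s$ has a quadratic part that is positive definite in $(\sigma,\alpha)$. This proves (B) for small $\gamma_{t+1}$.

Every point of $X$ is within $O(d_t)$ of a point of $X$ with the same $y$ and with $d_t=0$. Replacing $v_t$ by $Uy$ and $\sigma$ by $\sigma^0$ therefore changes $g+\lambda s$ by at most $\gamma_td_t/2$.

For $y$ sufficiently near $y^{t+1}$, one has $|y-y^t|\le\gamma_t$ and $|\sigma^0-b|\le1/8$. With $\sigma=\sigma^0$, the function $s$ is convex in $\xi_{t+1}$. Its tangent at the vertex $b$ gives

$$s-(\sigma^0-b)^2\ge\sum_a\xi_{t+1,a}(a-b)\big(\tfrac12(a-b)-2(\sigma^0-b)\big)\ge\tfrac14(1-\xi_{t+1,b}).$$

This proves (A). For $t=T$, the point with $d_T=0$ and $y=y^T$ is a strict local minimizer. By convexity it is the unique global one. □

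### 4.2. Randomized algorithms

The following form of integration by parts is needed.

**Lemma 9.** *Let $G$ be a standard normal vector. Let $\psi$ and $\chi$ be smooth, with $\chi$ supported in the ball of radius $R$, and let $\kappa$ be a smooth, compactly supported probability density. Then, for every $\vartheta$,*

$$\big|E[\chi(G)\kappa'(\vartheta-\psi(G))]\big|\le C'\,E\big[1_{\operatorname{supp}\chi}(G)\,|\nabla\psi(G)|^{-4}\big].$$

*Here $C'$ depends only on $R$, the dimension, and bounds on the support for $\chi$ and the first three derivatives of $\chi$ and $\psi$.*

**Proof.** Assume that the right-hand side is finite. Write $\kappa'=K''$, where $0\le K\le1$ is the distribution function. Multiply the integrand by $h(|\nabla\psi|^2/\iota^2)$, where $h$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$.

Integrate by parts twice along the field $\nabla\psi/|\nabla\psi|^2$. For $j\le2$, the derivatives of order $j$ of this field are $O(|\nabla\psi|^{-1-j})$. Those of the cutoff are $O(|\nabla\psi|^{-j})$, uniformly in $\iota$. The new integrand is therefore $O(|\nabla\psi|^{-4})$ times the normal density. Letting $\iota\to0$ gives the result. □

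The next lemma states that each new letter costs $r'$ evaluations.

**Lemma 10.** *Suppose that an algorithm is given $\rho_t$, evaluates $\nabla f_t$ at most $(t-1)r'$ times, and then lists at most $l$ letters. The list contains $w_t$ with probability at most $t/(2T)$.*

**Proof.** For $t=1$ the probability is at most $l/q$. Assume the claim for $t$ and consider an algorithm for $t+1$. Give it $\rho_t$ and $\vartheta$, and answer each query with both $\nabla f_t$ and $Wv_t$. These data determine $\rho_{t+1}$ and $\nabla f_{t+1}$.

*Preliminaries.* Remove the conditioning on $|W|\le R$, which changes probabilities by at most $1/(20T)$. For small parameters, $\psi$ is arbitrarily close in $C^1$ on $|W|\le2R$ to the standard normal variable

$$\omega=(Ue_1)^TWUe_1 .$$

Extend $\psi$ smoothly from $|W|\le R$ so that $\psi-\omega$ and its gradient are everywhere bounded by $\zeta$. Assume also $q\eta+\tau\le\zeta$.

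Let $P_a,E_a$ refer to the experiment with $w_{t+1}=a$. Let $P^\vartheta,E^\vartheta$ refer to the experiment in which $\vartheta$ is a fixed number. The *record* consists of $f_t,\rho_t,w_1,\dots,w_t$, the random choices of the algorithm, and the products with $W$ revealed so far. Let $Z\subseteq R^{qr}$ be the span of the vectors whose products have been revealed, and let $\Pi$ be the orthogonal projection on $Z^\perp$.

Under $P^\vartheta$, each answer is a linear function of $W$ chosen from the past. Given the record, $W$ is therefore a known matrix plus a standard normal element of the space $\{G=G^T:GZ=0\}$, and the known matrix is orthogonal to this space.

Let $\kappa$ be the density of $\tau\nu$. For bounded $\chi$ and an event $A$ determined by $\vartheta$ and the record, Fubini's theorem gives

$$E_a[\chi(W)1_A]=\int E^\vartheta\Big[1_A\,E^\vartheta\big[\chi(W)\kappa(\vartheta-\eta a-\psi(W))\mid\text{record}\big]\Big]d\vartheta. \tag{6}$$

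*The first $(t-1)r'$ queries.* Call a letter *explored* if the projection on $Z$ of its block embedding has Frobenius norm greater than $\zeta$. The squares of these norms sum to $\dim Z\le rT$, so at most $l$ letters are explored. Let $\mathcal E$ be the event that $w_t$ is unexplored after these queries.

An algorithm for level $t$ can simulate the experiment with its own $W$ and an independent standard normal $\vartheta$, and list the explored letters. With $\varphi$ the normal density, the induction hypothesis gives

$$\int\varphi(\vartheta)P^\vartheta(\mathcal E)\,d\vartheta\ge1-\frac t{2T}.$$

Stop after these queries, or just before a query that would make $w_t$ explored. Given the record, $\omega$ has some mean $\bar\omega$ and standard deviation $|\Pi Ue_1|^2\ge1-\zeta^2$. Since $\omega$ has variance one, $E^\vartheta\bar\omega^2\le2\zeta^2$.

Fix $\nu$ and all remaining normal coordinates of $W$ except the one that determines $\omega$. Along this coordinate, $\psi+\eta a+\tau\nu$ differs from $\omega$ by at most $2\zeta$, and their derivatives differ by at most $\zeta$. By a change of variables, the inner expectation in (6) with $\chi=1$ is at least $\varphi(\vartheta)-C(\zeta+|\bar\omega|)$. Integrating over $|\vartheta|\le\zeta^{-1/2}$ and taking $c_0$ small gives

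$$P_a(\mathcal E)\ge1-\frac t{2T}-O(\sqrt\zeta)\ge1-\frac t{2T}-\frac1{10T}. \tag{7}$$

*The last $r'$ queries.* On $\mathcal E$, let $Y$ be the range of $\tilde U=\Pi U$ at the end of the first part. The singular values of $\tilde U$ lie in $[1/2,1]$. Add to the record all products $Wz$ with $z\perp Y$, and let the algorithm continue. From now on

$$Z=Y^\perp\oplus\tilde UV,\qquad\text{where }V=\{h\in R^r:Uh\in Z\}.$$

The space $V$ starts as $\{0\}$ and gains at most one dimension per query. The matrix $B'$ is known on $V$, and

$$|\Pi Uh|\ge\tfrac12\operatorname{dist}(h,V)\qquad\text{for all }h\in R^r. \tag{8}$$

Let $b$ be either $e_1$ or $B_ty^t+\epsilon Re_1$, so that $|b|\ge1/2$. When a query adds a unit vector $h\perp V$ to $V$, put

$$\Delta=\operatorname{dist}\big(B'h,\ B'V+\operatorname{span}\{b\}\big).$$

Under $P^\vartheta$ and given the past, $B'h$ is normal. By (8), its covariance is at least $(\epsilon^2/8)U^T\Pi U$, which has at least $r-r'$ eigenvalues not smaller than $\epsilon^2/32$. The subspace in the definition of $\Delta$ is known and has dimension at most $r'$. Since $r-2r'\ge9$, the conditional expectation of $\Delta^{-8}$ is bounded in terms of $\epsilon$.

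The query multiplies $\operatorname{dist}(b,B'V)$ by $\Delta/\operatorname{dist}(B'h,B'V)$. When $|W|\le R$, the operator norm of $B'$ is at most two, so this factor is at least $\Delta/2$. Multiplying over the queries and using (8) gives, at the end,

$$E^\vartheta\big[1_{\mathcal E}1_{|W|\le R}\,|\Pi U(B')^{-1}b|^{-8}\big]\le C'. \tag{9}$$

Here and below, $C'$ denotes constants independent of $\vartheta,\eta,\lambda,\tau$ and of the algorithm.

For $|W|\le R$, the derivative of $\psi$ in direction $G$ is $(U(B')^{-1}e_1)^TG\,Uy'$. Its gradient within $\{G=G^T:GZ=0\}$ has norm at least

$$|\Pi U(B')^{-1}e_1|\,|\Pi Uy'|/\sqrt2 .$$

By (9) and the Cauchy–Schwarz inequality, the inverse fourth power of this norm has expectation at most $C'$ on $\mathcal E\cap\{|W|\le R\}$.

Let $0\le\chi\le1$ be smooth, equal to one for $|W|\le R/2$ and zero for $|W|\ge R$. Let $A_a$ be the event that $\mathcal E$ holds and $a$ is listed. Lemma 9 bounds the derivative of the inner expectation in (6) with respect to the shift $\eta a$, and this expectation vanishes for $|\vartheta|>R+1$. Therefore

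$$P_a(A_a)\le\frac1{20T}+E_a[\chi1_{A_a}]\le\frac1{20T}+P_1(A_a)+C'\eta .$$

Choose $\eta$ with $C'\eta\le1/(10T)$, and average over $a$ using $\sum_aP_1(A_a)\le l$. Together with (7) and the change of conditioning, this bounds the probability of listing $w_{t+1}$ by

$$\frac t{2T}+\frac2{10T}+\frac3{20T}\le\frac{t+1}{2T}.\qquad\square$$

The lower bound now follows.

**Theorem 11.** *For all integers $r\ge11$ and $T\ge2$ there are a polytope $X\subset R^n$ with $n=O(r^2T^7)$, a family of $N\le n^T$ faces of dimension $r$, and a distribution on convex quadratic functions with the following properties. Each function has a unique minimizer on $X$, which lies on one of the faces. Any randomized algorithm that makes at most*

$$(T-1)\lfloor(r-9)/2\rfloor=\Omega(r\log N/\log n)$$

*gradient evaluations returns this minimizer with probability at most $1/2$.*

**Proof.** Take $f=f_T$, dropping its constant term. By Lemma 8 the minimizer determines $w_T$, and Lemma 10 applies with $t=T$. □

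### 4.3. Deterministic algorithms

If a convex quadratic function attains its minimum over the unit simplex at a vertex, Corollary 5 finds an exact solution with an expected $O(\log^5n)$ evaluations. Without randomization, almost $n$ evaluations are needed, even for an approximate solution.

**Theorem 12.** *Let $X$ be the unit simplex in $R^n$, $n\ge8$. Suppose that a deterministic algorithm makes fewer than $k=\lfloor n/\log_2n\rfloor$ evaluations and returns $\hat x\in X$. Then there is a convex quadratic $f\ge0$ that vanishes at a vertex and satisfies $f(\hat x)\ge\max_Xf/(16n^4)>0$.*

**Proof.** Treat $\hat x$ as query number $k$, and let $Z_t$ be the span of the first $t$ queries $z_1,\dots,z_t$. A set $J_t$ of $\dim Z_t$ coordinates is maintained such that, on $Z_t$, every coordinate is a combination of those in $J_t$ with coefficients in $[-2,2]$.

To construct it, consider the absolute determinant of the selected rows of an orthonormal basis of $Z_t$. It is at most one. When a new basis vector appears, subtract the element of $Z_{t-1}$ that agrees with it on $J_{t-1}$. The result has length at least one. Selecting its largest coordinate in absolute value thus multiplies the determinant by at least $n^{-1/2}$.

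While some coefficient exceeds two in absolute value, exchange the corresponding coordinates. By Cramer's rule this at least doubles the determinant. In total, at most $k+\frac k2\log_2n<n$ coordinates are ever selected.

By the property of $J_t$, there is a vector $g_t\perp Z_t$ such that $\mathbf 1-g_t$ is supported on $J_t$ and has entries in $[-2n,2n]$. Let $g_0=\mathbf 1$ and define

$$h_t=g_{t-1}-g_t,\qquad f(x)=\tfrac12\sum_{t=1}^k(h_t^Tx)^2 .$$

Since $h_s\perp Z_{s-1}$, the answer $\sum_{s\le t}h_sh_s^Tz_t$ to query $t$ is consistent with $f$.

A coordinate that is never selected gives a vertex with $f=0$. On the other hand, $\sum_th_t^T\hat x=1$, so $f(\hat x)\ge1/(2k)$. Finally, $\max_Xf\le8kn^2$. □

Note that Theorem 4 does not extend to all convex functions. For $f(x)=\max_{i\ne j}x_i$ with $j$ unknown, an oracle for values and subgradients need only return the largest coordinate of the query, unless that coordinate is $j$. Finding the optimal vertex $e_j$ then takes $\Omega(n)$ queries, even with randomization.

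## 5. Conclusions

For convex quadratic objectives, conjugacy cuts have been shown to remove a constant fraction of any probability measure with a polylogarithmic expected number of gradient evaluations, regardless of conditioning. Up to powers of $\log n$, not knowing which of $N$ active sets is optimal multiplies the $r$ steps of a conjugate direction method by at most $\log N$. This factor is unavoidable in the worst case when an exact solution is required. At fixed relative accuracy it becomes an additive term.

The results concern gradient evaluations only. It remains open for which exponentially large families the other work can be done in polynomial time, and how far the bounds extend to unknown nonlinear constraints.
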